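# How Many Spare Samples Does Neighbor Sampling Need? Sharp Rates for Conditional Randomization on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor sampling imitates the conditional randomization test (CRT) by giving each of $n$ test covariates the $X$-value of a nearby training pair. We ask how large the training size $N$ must be for the whole resampled vector to be close in total variation to a true conditional sample. We take $Z$ on the $d$-dimensional torus, with a Lipschitz density bounded away from zero. The density $p(x|z)$ is Hölder of order $s$ in $z$, in a $\chi^2$ norm, and has no regularity in $x$. For this class we determine the minimax error over all samplers, up to constant factors. Let $\beta=\min(s,2)$. If $d<2\beta$, the error can vanish if and only if $(N-n)/\sqrt n\to\infty$. If $d\ge2\beta$, it can vanish if and only if $N/n^{d/(2\beta)}\to\infty$. The optimal rate is attained by letting test points perform random walks until each has its own training point. The same rate governs the worst-case excess type I error of the resulting CRT.

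## Introduction

The CRT of Candès et al. (2018) tests $H_0:X\perp\!\!\!\perp Y\mid Z$ with an arbitrary statistic $T$. Given $n$ i.i.d. observations $(\boldsymbol X,\boldsymbol Y,\boldsymbol Z)$, it draws copies $\widetilde{\boldsymbol X}^{(m)}$ from $P(\cdot|\boldsymbol Z)=\prod_i p(\cdot|Z_i)$ and reports

$$
p=\frac{1+\sum_{m=1}^M I\{T(\widetilde{\boldsymbol X}^{(m)},\boldsymbol Y,\boldsymbol Z)\ge T(\boldsymbol X,\boldsymbol Y,\boldsymbol Z)\}}{1+M}.\tag{1}
$$

For unknown $p(x|z)$, Li et al. (2023) build each copy by 1-nearest-neighbor (1-NN) sampling from a training set of the same size as the test set. They bound the excess type I error by the total variation distance between the joint laws of a true and a generated vector. Their convergence theorem, however, concerns one coordinate. The joint distance in fact tends to one, because neighbors are reused (Lemma 1).

Reuse can be forbidden, but then the test points compete for training points. This raises the question studied here. **Can a training set of the same size ever suffice, and if not, how many spare samples are needed?**

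Several lines of work come close.

- Sen et al. (2017) bound the total variation error of a single nearest-neighbor draw.
- Kim et al. (2022) and Chen, Hore, and Barber (2026) control the level of local permutation tests for bin-based statistics. These tests need no training set and do not aim to produce an independent conditional sample.
- Jin (2026) shows that optimal pair matching on the cube balances $C^2$ averages to order $o_P(n^{-1/2})$ when $d\le3$, and that this matching can fail when $d\ge4$. That result assumes a surplus of controls proportional to $n$.
- Sample amplification (Axelrod et al. 2020, 2024) uses our criterion of indistinguishability, but without prescribed covariates.
- The condition $s>d/2$ appears in the comparison of Gaussian regression experiments (Reiß 2008), where responses can be combined linearly.

To our knowledge, the dependence of the joint error on the surplus $N-n$ has not been determined.

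This paper makes three contributions, all for the class described in the abstract. First, we give a sampler without replacement and bound the error of its entire output. For $s\ge2$ and $d\le3$, any surplus of larger order than $\sqrt n$ suffices. Second, we prove a matching lower bound, with no logarithmic gap, for every sampler, including generative models. Equal sample sizes never suffice over this class, and smoothness beyond $s=2$ does not help. Third, we transfer both bounds to the type I error of (1).

## Random-Walk Neighbor Sampling

### Sampling from $p_{X|Z}(x|z)$ Without Replacement

The training pairs $(X'_j,Z'_j)$, $j\le N$, are called *donors*, and $X'_j$ is the *label* of donor $j$. The donors are i.i.d. copies of $(X,Z)$, independent of the test data. The variable $X$ is real, with conditional density $p_z=p(\cdot|z)$.

A *sampler* is any randomized map from the donors and $\boldsymbol Z$ to a vector $\widetilde{\boldsymbol X}\in\mathbb R^n$. Let $\widehat P(\cdot|\boldsymbol Z)$ be the law of $\widetilde{\boldsymbol X}$ given $\boldsymbol Z$, with the donors integrated out. The error of the sampler is

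$$
\Delta=E\,d_{TV}\{P(\cdot|\boldsymbol Z),\widehat P(\cdot|\boldsymbol Z)\}.
$$

**Lemma 1.** *For 1-NN sampling, $\Delta\ge1-\exp\{-n(n-1)/(2N)\}$.*

*Proof.* Given the donors, the $n$ selected indices are i.i.d. By Maclaurin's inequality, they are most likely to be distinct when they are uniform. So they are distinct with probability at most $e^{-n(n-1)/(2N)}$. A true sample has no ties. ∎

Thus 1-NN sampling needs $N\gg n^2$ in every dimension. We now describe a replacement for $Z\in\mathbb T^d=(\mathbb R/\mathbb Z)^d$. Put

$$
r=N-n\ge1,\qquad \beta=\min(s,2),\qquad L=\lceil N^{1/d}\rceil,\qquad \mathbb G=(\mathbb Z/L\mathbb Z)^d .
$$

If $d<2\beta$, let $\gamma=(d/2+\beta)/2$, and let $\Lambda$ be the largest power of two not exceeding $(N/r)^{2/d}$. If $d\ge2\beta$, let $\gamma=\Lambda=1$.

A *jump* $J$ points along a uniformly chosen coordinate axis, with a uniform sign. Its length is $2^j\in\{1,2,\ldots,\Lambda\}$ with probability proportional to $2^{-\gamma j}$.

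> **Algorithm 1: Random-walk neighbor sampling (RWNS)**
>
> **Input:** $N$ donors, test covariates $Z_1,\ldots,Z_n$, and $\beta$.
> **Output:** $\widetilde X_1,\ldots,\widetilde X_n$.
>
> 1. If $n<\lfloor N/4\rfloor$, discard the labels of the last $\lfloor N/4\rfloor-n$ donors and treat their covariates as extra test points.
> 2. Send every covariate $z$ to a site of $\mathbb G$. To do so, independently round each coordinate of $Lz$ up or down at random, preserving its mean.
> 3. Regard each test point as a particle. Its *age* is the number of jumps it has made.
> 4. While some site holds more particles than donors, take the first such site in a fixed order. Choose a youngest particle there, uniformly among ties, and move it by an independent copy of $J$.
> 5. At each site, assign the particles to distinct donors in index order. Return the labels assigned to the $n$ original particles.

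Step 4 is a parking process (Damron et al. 2019) with long jumps. The youngest-first rule is modeled on Root's solution of the Skorokhod embedding problem (Root 1969; Rost 1976). Each displacement is a martingale, so competition for donors creates no first-order bias.

### Theoretical Results

Fix $d\ge1$, $s>0$ and $B\ge2$. Constants $c,C>0$ depend only on these three numbers. For a function $g$ of $x$, write

$$
\|g\|_*=\sup_z\Big(\int g^2/p_z\Big)^{1/2}.
$$

**Assumption 1.** The density of $Z$ on $\mathbb T^d$ is $B$-Lipschitz and takes values in $[1/B,B]$.

**Assumption 2.** Let $k=\lceil s\rceil-1$. In the norm $\|\cdot\|_*$, the map $z\mapsto p_z$ is $k$ times differentiable. Its partial derivatives of orders $0,\ldots,k$ are bounded by $B$, and those of order $k$ are $(s-k)$-Hölder with constant $B$.

Let $\mathcal P$ be the class of laws satisfying both assumptions. For suitable $B$, it contains Gaussian regression models with an $s$-Hölder mean. Like the curvature condition of Li et al. (2023), Assumption 2 requires no smoothness in $x$. Define

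$$
\rho(n,N)=\min\left\{1,\ \sqrt n\,N^{-\beta/d}\Big(\frac N{N-n}\Big)^{(2\beta/d-1)_+}\right\}.
$$

**Theorem 2.** *For all $1\le n<N$,*

$$
c\,\rho(n,N)\le\inf_{\text{samplers}}\ \sup_{\mathcal P}\Delta\le C\,\rho(n,N),
$$

*and RWNS attains the upper bound. For $N\le n$, the minimax error is at least $c$.*

The proof is in the Supplementary Materials. The table lists the necessary and sufficient conditions for vanishing error as $n\to\infty$.

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| $s=1$ | $N-n\gg\sqrt n$ | $N\gg n$ | $N\gg n^{3/2}$ | $N\gg n^{d/2}$ |
| $s\ge2$ | $N-n\gg\sqrt n$ | $N-n\gg\sqrt n$ | $N-n\gg\sqrt n$ | $N\gg n^{d/4}$ |

For $s\ge2$ and $\sqrt n\le r\le n$, the errors in dimensions one, two and three have orders $(\sqrt n/r)^3$, $\sqrt n/r$ and $(\sqrt n/r)^{1/3}$.

For $s\le1$, Theorem 2 also holds on the cube $[0,1]^d$. Indeed, the map $z\mapsto(\pm z_1/2,\ldots,\pm z_d/2)$ with independent random signs produces a law on the torus satisfying both assumptions with constant $2B$. The lower bound holds on the cube for every $s$, since periodic models are special cases.

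## Random-Walk Sampling Based CIT

### The Proposed Test

We compute (1) from $M$ runs of RWNS. The statistic $T$ is any measurable function of its three arguments, chosen without reference to the donors. Each run may have its own $N$ donors. Alternatively, following the subsampling design of Li et al. (2023), the runs may draw their donors from a common pool. All probabilities below include the randomness of the donors.

### Theoretical Results

The lower bounds rest on the following lemma, proved in the Supplementary Materials.

**Lemma 3.** *Let $1\le n<N$. For every sampler there are a law in $\mathcal P$ and a statistic $T$ such that*

$$
P\{T(\widetilde{\boldsymbol X},\boldsymbol Z)\ge T(\boldsymbol X,\boldsymbol Z)\}\le\tfrac12-c\,\rho(n,N).
$$

**Theorem 4.** *Let $1\le n<N$, $M\ge1$ and $\rho=\rho(n,N)$. In (a) and (b), the law of $(X,Z)$ belongs to $\mathcal P$ and $\alpha\in(0,1)$.*

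*(a) If each run of RWNS has its own $N$ donors, then $P(p\le\alpha)\le\alpha+C\rho$ under $H_0$. Under any alternative, the power is within $CM\rho$ of that of the CRT that knows $p(x|z)$.*

*(b) Suppose each run independently draws $N$ donors without replacement from a pool of size $kN$, with $k$ an integer. Then $P(p\le\alpha)\le\alpha+C\rho+2k^{-1/2}$ under $H_0$.*

*(c) Consider any method that produces $M$ copies from $N$ donors and $(\boldsymbol Y,\boldsymbol Z)$, or that runs one such sampler on $M$ independent sets of $N$ donors. There are a null law with $(X,Z)$-marginal in $\mathcal P$, a statistic $T$ and a level $\alpha$ such that $P(p\le\alpha)\ge\alpha+c\rho$.*

*Proof.* (a) We use the argument of Berrett et al. (2020). Under $H_0$ and given $(\boldsymbol Y,\boldsymbol Z)$, replace $\boldsymbol X$ by a further draw from $\widehat P(\cdot|\boldsymbol Z)$. This makes the $M+1$ vectors exchangeable and changes the rejection probability by at most $\Delta$ on average. For the power, replace the $M$ copies by true conditional samples one at a time.

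(b) Condition on $(\boldsymbol Y,\boldsymbol Z)$. Let $\widehat H$ be the distribution function of a resampled statistic given the pool, and let $H=E\widehat H$. A random split of the pool into $k$ groups gives $k$ i.i.d. statistics with distribution function $H$. Given the pool, their empirical distribution function has mean $\widehat H$. Jensen's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality give $E\|\widehat H-H\|_\infty\le2k^{-1/2}$.

Given the copies, the rejection region is a half-line in the observed statistic. Replacing the law of that statistic by $\widehat H$ therefore costs at most $\Delta+2k^{-1/2}$ on average, and restores exchangeability.

(c) Take $Y$ independent of $(X,Z)$, so that $\boldsymbol Y$ acts as external randomness. In both designs, a uniformly chosen copy is distributed as the output of a sampler with $N$ donors. Lemma 3 gives

$$
\sum_{j=1}^M P\Big(p\le\frac j{M+1}\Big)=\sum_{m=1}^M P\{T(\widetilde{\boldsymbol X}^{(m)},\boldsymbol Z)<T(\boldsymbol X,\boldsymbol Z)\}\ge M\big(\tfrac12+c\rho\big).
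$$

The levels $j/(M+1)$ sum to $M/2$, so one of them is exceeded by $c\rho$. ∎

## Conclusion

Under Assumptions 1 and 2 with $d<2\min(s,2)$, an accurate joint conditional sample needs a surplus of larger order than $\sqrt n$, and any such surplus is enough. In higher dimensions the ratio $N/n$ must diverge.

The lower bounds are worst-case statements. They use the absence of regularity in $x$, and they do not exclude valid tests for particular statistics. We have not determined the rates for $s>1$ on domains with a boundary, or for unbounded covariates.

## Supplementary Materials

### A. Preliminaries for the Upper Bound

If $d\ge2\beta$ and $r<N/2$, then $\rho\ge2^{-1/2}$ and there is nothing to prove. We exclude this case in Sections A–D. Put

$$
h=1/L,\qquad K=L^d\in[N,2^dN],\qquad U=\Lambda^{\gamma-d/2}\ge1,\qquad \delta=h^\beta E|J|^\beta .
$$

Then $h^\beta\le\delta\le Ch^\beta\Lambda^{\beta-\gamma}$.

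After Step 1 there are $n'\ge N/8$ particles and $N'\ge3N/4$ donors, and $r':=N'-n'\ge r/2$. Their initial sites are i.i.d. with a law $\nu$ satisfying $1/(BK)\le\nu(v)\le B/K$. Hence

$$
r'\nu(v)\ge2b\quad\text{for all }v,\qquad\text{where } b=c\Lambda^{-d/2}.\tag{2}
$$

We use the following notation.

- $n_v$ and $N_v$ are the initial numbers of particles and donors at $v$.
- $S_i(t)$ and $\tau_i(t)$ are the site and age of particle $i$ after $t$ iterations of Step 4, and $\tau_i$ is its final age.
- $u(v)$ is the total number of departures from $v$.
- $\Pi$ is the symmetric transition matrix of $J$ on $\mathbb G$. It satisfies $\Pi(v,v')\ge c$ for lattice neighbors.
- $\mathcal E(g)=\langle g,(I-\Pi)g\rangle=\frac12\sum_vE\{g(v+J)-g(v)\}^2$.

**Termination.** Consider the least total lattice distance of an assignment of particles to distinct donors. It is at most $n'dL$, and it is zero exactly when Step 4 ends. At an overloaded site, an optimal assignment sends some particle elsewhere, and we may take this to be the selected particle. With probability at least $c$, its jump lowers the distance by one. So the duration of Step 4 has a geometric tail, which justifies the uses of optional stopping below.

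**Two inequalities.** By Assumption 2 and Taylor's formula, every bounded random vector $V$ satisfies

$$
\|Ep_{z+V}-p_z\|_*\le C\big(E|V|^\beta+|EV|\big).\tag{3}
$$

We also use Theorem 21.1 of Burkholder (1973). If a martingale $Q$ starts at zero, has increments bounded by a constant $a$, and has predictable quadratic variation $\langle Q\rangle$, then for $k\ge2$,

$$
\big\|\sup_t|Q_t|\big\|_k\le C_k\big(\|\langle Q\rangle_\infty\|_{k/2}^{1/2}+a\big).\tag{4}
$$

### B. From Ages to Total Variation

The final sites of the particles are dependent. A product martingale handles this dependence.

**Lemma 5.** $\Delta\le C\delta\{E\sum_{i\le n}(1+\tau_i)^2\}^{1/2}$.

*Proof.* Given that a donor is rounded to $v$, its covariate is $hv+V$ with $V\in[-h,h]^d$. The density of $V$ is proportional to the covariate density times the even function $\prod_l(1-|V_l|/h)$. Assumption 1 gives $|EV|\le Ch^2$. The donor's label therefore has a density $\bar p_v=Ep_{hv+V}$ with $\|\bar p_v-p_{hv}\|_*\le Ch^\beta$.

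The algorithm sees the donors only through their sites. Given these sites and the whole walk, the output thus has density $\bigotimes_{i\le n}\bar p_{S_i(\infty)}$.

Condition on $\boldsymbol Z$. Let $g_v=Ep_{h(v+J)}-p_{hv}$, so that $\|g_v\|_*\le C\delta$ by (3). Define

$$
m_i(t)=p_{hS_i(t)}-\sum g_v+p_{Z_i}-Ep_{hS_i(0)},
$$

where the sum runs over the departure sites $v$ of the jumps of particle $i$ up to time $t$. Each $m_i(t)$ is a signed density with integral one.

At each iteration at most one $m_i$ changes, and its increment has conditional mean zero. Hence $\bigotimes_i m_i(t)$ is a martingale, pointwise on $\mathbb R^n$. The initial roundings are independent, so its mean is $\bigotimes_i p_{Z_i}$.

By (3), $\|m_i(t)-\bar p_{S_i(t)}\|_*\le C_0\delta(1+\tau_i(t))$. Since $\bar p_v$ is a mixture of the $p_z$, Jensen's inequality gives $\int g^2/\bar p_v\le\|g\|_*^2$ for every $g$. Set $\Xi_t=C_0^2\delta^2\sum_{i\le n}(1+\tau_i(t))^2$. By Cauchy–Schwarz,

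$$
\Big\|\bigotimes_i m_i(t)-\bigotimes_i\bar p_{S_i(t)}\Big\|_{L^1}^2\le\prod_i\int\frac{m_i(t)^2}{\bar p_{S_i(t)}}-1\le e^{\Xi_t}-1 .
$$

If $\Xi_0>1$, the lemma is trivial. Otherwise, let $\kappa$ be the first time at which Step 4 ends or $\Xi_t>1$. One jump at most quadruples $\Xi_t$, so $\Xi_\kappa\le4$ and $e^{\Xi_\kappa}-1\le16\,\Xi_\kappa$. Optional stopping yields

$$
d_{TV}\{P(\cdot|\boldsymbol Z),\widehat P(\cdot|\boldsymbol Z)\}\le P(\Xi_\infty>1)+2E\,\Xi_\kappa^{1/2}\le3E\,\Xi_\infty^{1/2}.
$$

Average over $\boldsymbol Z$. ∎

### C. The Number of Departures

For simple random walk on $\mathbb Z^d$, Bou-Rabee and Panagiotis (2026) determine the near-critical order of the expected number of departures. They use an optimal stopping representation (see also Bou-Rabee, Peres, and Sava-Huss 2026). Our proof starts from the same type of representation. We need higher moments, a finite torus, nonuniform intensities and long jumps, so we give the full argument.

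**Lemma 6.** $\max_v\|u(v)\|_4\le CU$.

*Proof.* **Step 1: a stopped sum.** Let $\xi(v)=n_v-N_v+r'\nu(v)$. Let $\eta(v)$ be the number of arrivals at $v$ minus $\Pi u(v)$. Both fields sum to zero.

A site with $u(v)>0$ ends with exactly $N_v$ particles. In particular $\{u=0\}$ is nonempty, because $N'>n'$. Counting particles and using (2) gives

$$
(I-\Pi)u\le\xi+\eta-2b\qquad\text{on }\{u>0\}.
$$

Let $W$ be an independent $\Pi$-walk started at $v$, let $E_v$ denote expectation over $W$ only, and let $\sigma$ be its hitting time of $\{u=0\}$. Then

$$
u(v)=E_v\sum_{t<\sigma}(I-\Pi)u(W_t)\le\sum_{\psi\in\{\xi,\eta\}}E_v\sum_{t<\sigma}\{\psi(W_t)-b\}.
$$

Put $t_{-1}=0$ and $t_j=2^j\lceil\Lambda^\gamma\rceil$ for $j\ge0$. For each $\psi$, define

$$
g_j=(I-\Pi+1/t_j)^{-1}\psi,\qquad H_j=\max_{t\le t_j}|g_j(W_t)| .
$$

Since $\psi=(I-\Pi)g_j+g_j/t_j$, optional stopping bounds the expected sum of $\psi(W_t)$ over $\sigma\wedge t_{j-1}\le t<\sigma\wedge t_j$ by $3E_v[H_jI\{\sigma>t_{j-1}\}]$. Moreover, $\sum_{j\ge1}t_jI\{\sigma>t_{j-1}\}\le4\sigma$ and $bt_j\ge c2^jU$. Therefore

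$$
u(v)\le\sum_\psi E_v\Big[3H_0+\sum_{j\ge1}(3H_j-c2^jU)_+\Big].\tag{5}
$$

**Step 2: linear statistics.** Let $\varepsilon=(\gamma-d/2)/4$ if $d<2\beta$, and $\varepsilon=1$ otherwise. Fix $q\ge8$ with $2q\varepsilon>d$, and set $A=\max_v\|u(v)\|_q/U<\infty$.

For a frequency $\theta\in(2\pi/L)\mathbb Z^d\cap(-\pi,\pi]^d$, write $\omega=\Lambda|\theta|\le C\Lambda$. The corresponding eigenvalue of $I-\Pi$ satisfies

$$
\lambda(\theta)=E(1-\cos\theta\cdot J)\asymp\Lambda^{-\gamma}\min(\omega^2,\omega^\gamma).\tag{6}
$$

For the upper bound, sum $2^{-\gamma j}\min(1,4^j|\theta|^2)$ over the jump lengths. For the lower bound, keep the largest length with $2^j|\theta|_\infty\le\pi$.

Let $\hat g(\theta)=\sum_vg(v)e^{-i\theta\cdot v}$. We claim that every deterministic $g$ satisfies

$$
\|\langle g,\psi\rangle\|_{\bar q}^2\le\frac CK\sum_{\theta\ne0}a_\psi(\omega)|\hat g(\theta)|^2,\tag{7}
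$$

where

$$
(\bar q,a_\xi)=(6q,\ 1),\qquad(\bar q,a_\eta)=\big(2q,\ (1+A)\min(\omega^2,\omega^{\gamma-d/2})\big).
$$

We may assume $\sum_vg(v)=0$. Then $\langle g,\xi\rangle$ is a sum of independent centered terms, each bounded by $2\|g\|_{\ell^2}$, with total variance at most $C\|g\|_{\ell^2}^2$. So (4) and Parseval's identity give (7) for $\xi$.

Next, $\langle g,\eta\rangle$ is the terminal value of the martingale that adds $g(v+J)-\Pi g(v)$ at each jump from $v$. Its predictable variation is at most $\sum_vu(v)E\{g(v+J)-g(v)\}^2$, whose $L^q$ norm is at most $2AU\mathcal E(g)$. Its increments are at most $2\max_{|e|\le\Lambda}\|g(\cdot+e)-g\|_{\ell^2}$. By (4), we obtain (7) with the weight $AU\lambda(\theta)+\min(1,\omega^2)$. By (6) and $\omega\le C\Lambda$, this weight is at most $Ca_\eta(\omega)$.

**Step 3: maxima along the walk.** For every $x>0$, at most $CK(x/\Lambda)^d$ nonzero frequencies have $\omega\le x$. Apply (7) to the kernel defining $g_j$ and group the frequencies dyadically. This gives

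$$
\|g_j(v)\|_{\bar q}\le CUD_j,\qquad\|g_j(v)-g_j(v')\|_{\bar q}\le CUD_j\,(|v-v'|/\Lambda)^\varepsilon,
$$

where

$$
D_j^2=\sum_{\omega\in2^{\mathbb Z},\ \omega\le C\Lambda}\frac{\omega^d(1+\omega)^{2\varepsilon}a_\psi(\omega)}{\{\min(\omega^2,\omega^\gamma)+2^{-j}\}^2}.
$$

The terms with $\omega>1$ sum to at most $C$ for $\xi$ and $C(1+A)$ for $\eta$. Indeed, $d/2-\gamma+2\varepsilon<0$ if $d<2\beta$, and otherwise there are boundedly many such terms. For $\omega\le1$, use $\omega^d\le\omega$. We obtain

$$
D_j\le C2^{3j/4}\ \text{ for }\xi,\qquad D_j\le C(1+A)^{1/2}2^{j/4}\ \text{ for }\eta .
$$

Lift $g_j$ and $W$ to $\mathbb Z^d$, and tile $\mathbb Z^d$ by cubes of side $\Lambda$. Chaining along the dyadic subgrids of one cube gives

$$
\big\|\max_{\text{cube}}|g_j|\big\|_{\bar q}\le CUD_j\sum_{i\ge0}2^{i(d/\bar q-\varepsilon)}\le CUD_j .
$$

We have $|J|\le\Lambda$ and $t_0E|J|^2\le C\Lambda^2$. By (4), the walk visits at most $C$ cubes on average in $t_0$ steps, and hence at most $C2^j$ on average in $t_j$ steps. Since $W$ is independent of $g_j$, under their joint law

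$$
\|H_j\|_{\bar q}\le C2^{j/\bar q}UD_j .
$$

**Step 4: closing the bound.** In (5), use $(x-y)_+\le x^k/y^{k-1}$, with $k=6$ for $\xi$ and $k=3/2$ for $\eta$. The $L^q$ norms of the $j$th terms are at most

$$
CU\,2^{j(1/q-1/2)}\qquad\text{and}\qquad CU(1+A)^{3/4}\,2^{j(3/(4q)-1/8)} .
$$

Both are summable because $q\ge8$. Together with the bounds on $H_0$, this gives $A\le C(1+A)^{3/4}$. Hence $A\le C$. ∎

### D. The Ages, and the Upper Bound in Theorem 2

**Lemma 7.** $E\sum_{i\le n'}\tau_i^2\le CKU^2$.

*Proof.* Let $O$ be the set of sites that have a donor. For an independent $\Pi$-walk, let $\sigma$ and $\sigma^+$ be its first times in $O$ among $t\ge0$ and $t\ge1$, respectively. Put $w(v)=E_v(\sigma^+)^2$. We first show that $Ew(v)^2\le C$.

Let $g$ be the expected exit time from a set of $k<K$ sites, as a function of the starting site. Then $\mathcal E(g)=\sum_v g(v)\le k\max g$. A lattice path of at most $k$ edges joins a maximizer of $g$ to the complement of the set, so Cauchy–Schwarz gives $(\max g)^2\le Ck\,\mathcal E(g)$. Thus $\max g\le Ck^2$. By the Markov property, the exit time has $L^4$ norm at most $Ck^2$.

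Given the walk, its first $k$ distinct sites from time 1 onward all miss $O$ with probability at most $(1-k/(BK))^{N'}\le e^{-ck}$. Splitting $\sigma^+$ at the discoveries of new sites gives $\|\sigma^+\|_4\le1+C\sum_kk^2e^{-ck/4}\le C$. Hence $Ew(v)^2\le C$.

Now consider the potential

$$
V_t=\sum_{i\le n'}E_{S_i(t)}(\tau_i(t)+\sigma)^2,
$$

whose final value is $V_\infty=\sum_i\tau_i^2$. A jump from $v\notin O$ leaves $V_t$ unchanged in conditional mean. A jump from $v\in O$ at age $a$ raises it in conditional mean by at most $2a\sqrt{w(v)}+w(v)$.

Let $a(v)$ be the largest age at which a particle leaves $v$, or zero if none does. A departure from $v\in O$ removes a youngest particle from among at least two. So the maximal age present at $v$ never decreases, and $v$ ends with a particle of age at least $a(v)$ whenever $u(v)>0$. Consequently $\sum_{v\in O}a(v)^2\le V_\infty$.

Summing the conditional increments and applying Cauchy–Schwarz,

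$$
EV_\infty\le E\sum_v\{n_v+u(v)\}w(v)+2(EV_\infty)^{1/2}\Big\{E\sum_vu(v)^2w(v)\Big\}^{1/2}.
$$

By Lemma 6 and $Ew(v)^2\le C$, both expected sums are at most $CKU^2$. The lemma follows. ∎

The $n'$ particles are exchangeable and $K\le Cn'$, so $E(1+\tau_i)^2\le CU^2$ for each $i$. Lemma 5 now gives

$$
\Delta\le C\sqrt n\,\delta U\le C\sqrt n\,h^\beta\Lambda^{\beta-d/2}.
$$

Since also $\Delta\le1$, the choice of $\Lambda$ yields $\Delta\le C\rho$. ∎

### E. Proof of Lemma 3, and the Lower Bound in Theorem 2

Take $Z$ uniform. We locate regions that are short of donors, and then build a model in which a sampler cannot make up the shortage. Hiding information in the fine structure of a continuous variable is an idea also used by Shah and Peters (2020).

**Step 1: shortages.** Fix a smooth $\phi$ with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to one on a set of volume at least $1/2$. Divide the torus into cubes of side $\ell$, and let $\phi_k$ be the copy of $\phi$ rescaled to cube $k$. Define

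$$
A_k=\sum_i\phi_k(Z_i),\quad A'_k=\sum_j\phi_k(Z'_j),\quad\zeta_k=I\{A_k>EA'_k\},\quad\Gamma=\sum_k\zeta_k(A_k-A'_k).
$$

By independence, $E\Gamma=\sum_kE(A_k-EA'_k)_+$. We choose $\ell$ and $m>0$ so that

$$
E\Gamma\ge cm,\qquad\|\Gamma\|_2\le Cm,\qquad m\ell^\beta/\sqrt n\ge c\rho.\tag{8}
$$

Whenever $n\ell^d\ge2^{-d}$, the variance of $A_k$ has order $n\ell^d$, and its fourth central moment is at most $C(n\ell^d)^2$. Hölder's inequality then gives $E(A_k-EA_k)_+\ge2c_0\sqrt{n\ell^d}$ for a constant $c_0\in(0,1]$.

*Case 1: $d<2\beta$ and $r\le c_0n$.* Take $1/\ell=\lceil\{r^2/(c_0^2n)\}^{1/d}\rceil$. Then $n\ell^d\ge2^{-d}$ and

$$
0\le EA'_k-EA_k\le r\ell^d\le c_0\sqrt{n\ell^d}.
$$

Hence $E(A_k-EA'_k)_+\ge c_0\sqrt{n\ell^d}$ and $\|A_k-A'_k\|_2\le C\sqrt{n\ell^d}$. Also $\ell^{\beta-d/2}\ge c\min\{1,(n/r^2)^{\beta/d-1/2}\}\ge c\rho$. So (8) holds with $m=\sqrt n\,\ell^{-d/2}$.

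*Case 2: all other parameters.* Here $\rho\le C\sqrt nN^{-\beta/d}$. Take $1/\ell=\lceil(2N)^{1/d}\rceil$, so that $EA'_k\le1/2$. Then $E(A_k-EA'_k)_+\ge P(A_k\ge1)/2\ge cn\ell^d$. At most $n$ of the $\zeta_k$ are nonzero, they are independent of the donors, and $\|A'_k\|_2\le C$. So (8) holds with $m=n$.

**Step 2: an embedding.** Let $F=\ell^\beta\sum_k\zeta_k\phi_k\ge0$, a function determined by $\boldsymbol Z$. We construct a nonrandom smooth map $\mu$ from the torus to a Euclidean space, and vectors $w(z)$ determined by $\boldsymbol Z$. They will satisfy $|w(z)|\le C$ and

$$
w(z)\cdot\{\mu(z)-\mu(y)\}\ge F(z)-F(y),\qquad w(z)\cdot\mu(z)\ge F(z)\qquad\text{for all }y,z.\tag{9}
$$

For $s\le2$, take $\mu=\ell^s(\phi_k)_k$. For $z$ in cube $k$, let $w(z)$ be $\zeta_k$ times the $k$th unit vector. Then $w(z)\cdot\mu(z)=F(z)$ and $w(z)\cdot\mu(y)\le F(y)$, which gives (9).

For $s>2$, take $\mu(z)=(\cos2\pi z_l,\sin2\pi z_l)_{l\le d}$ and

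$$
w(z)=(2\pi)^{-2}\sum_l\partial_lF(z)\,\partial_l\mu(z)+C_1\mu(z).
$$

For $v\in[-1/2,1/2]^d$,

$$
w(z)\cdot\{\mu(z)-\mu(z+v)\}=\sum_l\Big\{-\partial_lF(z)\frac{\sin2\pi v_l}{2\pi}+C_1(1-\cos2\pi v_l)\Big\}.
$$

The first two derivatives of $F$ are bounded by $C$, so this is at least $-\nabla F(z)\cdot v+(8C_1-C)|v|^2$. Also $w(z)\cdot\mu(z)=C_1d$. Thus (9) holds for a large constant $C_1$.

In both cases, append a zero coordinate to $\mu$, and use the new coordinate of $w$ to make $|w(z)|$ equal to a constant $C_2$. Let $\bar\ell=\ell$ if $s\le2$, and $\bar\ell=1$ otherwise. Then $|\partial^\kappa\mu|\le C\bar\ell^{\,s-|\kappa|}$ for all multi-indices with $|\kappa|\le\lceil s\rceil$.

**Step 3: a random model.** Divide $(0,1]$ into $R$ equal intervals. Let $G(x)$ be constant on each interval, with independent standard Gaussian values in the target space of $\mu$. For $0<a\le a_0\le1$, define

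$$
p_z(x)=e^{a\mu(z)\cdot G(x)}\Big/\int_0^1e^{a\mu(z)\cdot G(x')}dx',\qquad x\in(0,1].
$$

Let $R\to\infty$ with everything else fixed. Almost surely, the empirical moment generating function of $G$ and all its derivatives converge locally uniformly. Hence

$$
\int\frac{p_yp_{y'}}{p_z}\longrightarrow\exp\big[a^2\{\mu(y)-\mu(z)\}\cdot\{\mu(y')-\mu(z)\}\big]
$$

uniformly in $(y,y',z)$, together with its derivatives in $y$ and $y'$. Taking differences and derivatives shows that, with probability tending to one,

$$
\|p_y-p_{y'}\|_*\le Ca\bar\ell^{\,s},\qquad\|\partial^\kappa p_y\|_*\le Ca\bar\ell^{\,s-|\kappa|}\quad(1\le|\kappa|\le\lceil s\rceil).
$$

The constants do not depend on the dimension of $\mu$. Treating $|y-y'|\le\bar\ell$ and $|y-y'|>\bar\ell$ separately gives a Hölder constant of at most $Ca$. Also $\|p_y\|_*\le1+Ca$. For a small constant $a_0$, the model therefore belongs to $\mathcal P$ with probability tending to one.

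**Step 4: the statistic.** Let $T(\boldsymbol x,\boldsymbol Z)=\sum_iw(Z_i)\cdot G(x_i)$ if the $x_i$ lie in distinct intervals of $(0,1]$, and let $T=-\infty$ otherwise. Applying $\arctan$ makes $T$ finite without changing any comparison.

The joint law of $G$ and all $N+n$ pairs is within $o(1)$, in total variation, of the following ideal law.

- The covariates are i.i.d. uniform.
- The labels are independent of the covariates and uniform, conditioned to lie in distinct intervals.
- Given these, the values of $G$ are independent Gaussians with identity covariance. The mean is $a\mu(z)$ on the interval of a label with covariate $z$, and zero on the other intervals.

Indeed, under the ideal law each normalizing integral converges in probability to $e^{a^2|\mu(z)|^2/2}$. The ratio of the true density to the ideal density thus tends to one in probability, which implies the claim.

Work under the ideal law, and condition on the covariates, the labels and the sampler's output. The output carries no further information about $G$. With probability $1-o(1)$, it avoids the intervals of the unseen test labels.

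If $T(\widetilde{\boldsymbol X},\boldsymbol Z)=-\infty$, it is smaller than $T(\boldsymbol X,\boldsymbol Z)$. Otherwise, $T(\boldsymbol X,\boldsymbol Z)-T(\widetilde{\boldsymbol X},\boldsymbol Z)$ is Gaussian with variance $2nC_2^2$, and each donor's interval is used at most once. By (9) and $F\ge0$, the mean of this difference is at least

$$
a\Big\{\sum_iF(Z_i)-\sum_jF(Z'_j)\Big\}=a\ell^\beta\Gamma .
$$

The standard normal distribution function satisfies $\Phi(-x)\le1/2-x/\sqrt{2\pi}+x^2$. With $y=am\ell^\beta/\sqrt n$, (8) gives

$$
P\{T(\widetilde{\boldsymbol X},\boldsymbol Z)\ge T(\boldsymbol X,\boldsymbol Z)\}\le E\,\Phi\Big(-\frac{a\ell^\beta\Gamma}{C_2\sqrt{2n}}\Big)+o(1)\le\frac12-cy+Cy^2+o(1).
$$

By the last part of (8), we can choose $a\le a_0$ so that $y$ is a sufficiently small constant multiple of $\rho$. The bound becomes $1/2-c\rho+o(1)$. It is an average over $G$, so for large $R$ some $G$ whose model lies in $\mathcal P$ satisfies Lemma 3. ∎

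Finally, a true conditional copy in place of $\widetilde{\boldsymbol X}$ would give probability at least $1/2$ in Lemma 3, by exchangeability. Since $\boldsymbol X$ and $\widetilde{\boldsymbol X}$ are independent given $\boldsymbol Z$, it follows that $\Delta\ge c\rho$. A sampler may ignore donors, so the minimax error is nonincreasing in $N$. The statement for $N\le n$ then follows from $\rho(n,n+1)\ge c$. This completes the proof of Theorem 2. ∎
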